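# Clustered Bandits as if the Parameter Set Were Known

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the clustered bandit model of Bui, Johari, and Mannor, where users of a few unobserved types arrive in sequence and each stays for $\tau$ rounds. If the reward vectors of the types were known, the best guarantee for one user would be some regret $R^*$, which can be very small when a few arms reveal the type. We give an algorithm that knows neither the vectors nor their number, and loses $\tilde O(R^*+\sqrt\tau)$ per user after a one-time polynomial cost. Its running time is linear in the number of rounds. It needs no separation between types, no linear independence, and no lower bound on $\tau$. We also show that schemes which explore uniformly and then cluster need superpolynomially many users, and that no efficient algorithm can lower the exponent of the term $\sqrt\tau$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

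## I. INTRODUCTION

A recommendation system solves a *multi-armed bandit* problem for every user it meets. A single user rarely stays long enough to try all the arms. The system can still do well if the population has only a few *types*, since it can then apply what it learned from earlier users.

Bui, Johari, and Mannor [1] formalized this situation as the *clustered bandit* problem. They proposed to estimate the reward vectors of the types from pilot users, and then to serve later users with an algorithm designed for a known parameter set. Their analysis assumes a hypothetical scheme that recovers the vectors. Their experiments suggest that it is better to keep clustering while serving users.

Two difficulties stand in the way of this program. One is statistical: a short visit shows only a few noisy coordinates of a reward vector, and the types need not be identifiable. The other is computational: a good policy may have to pull poor arms, in an adaptive order, only because they reveal the type. The closest general result [10] uses exponentially many users and assumes a planning oracle.

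In this paper we show that the parameter set never has to be recovered. We make three contributions.

*First*, we give a linear-time online algorithm that competes, on every parameter set, with the best worst-case guarantee of a policy that knows that set. With $M$ users, $N$ types and $K$ arms, its regret is
$$\tilde O\big(M(R^*+\sqrt\tau)\big)+NK^2\tau^5 .$$

*Second*, we prove a superpolynomial separation between this algorithm and every scheme that explores uniformly, clusters, and then exploits.

*Third*, we show that the additive term $\sqrt\tau$ is essentially the best possible for efficient algorithms.

## II. PROBLEM FORMULATION

We use the model of [1, Section VI], with arbitrary type frequencies. There is a finite set of types $\mathcal X$ and a set of arms $\mathcal A=\{1,\dots,K\}$, where $K\ge2$. Under type $x$, arm $a$ gives independent Bernoulli rewards with mean $\theta_x(a)\in[0,1]$. Write
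$$\theta_x^*:=\max_a\theta_x(a),\qquad \Delta_x(a):=\theta^*_x-\theta_x(a).$$

A total of $M$ users arrive one after another. Each stays for $\tau\ge2$ rounds, so the horizon is $T=M\tau$. Their types are drawn independently from a distribution $p$. The system is not told the types, the distribution $p$, or the *parameter set* $\{\theta_x\}_{x\in\mathcal X}$. The regret $\mathsf{Reg}$ is the sum of $\Delta_x(a)$ over all rounds, where $x$ is the current type and $a$ is the arm pulled.

Let $\mathbb E[\mathsf{Reg}]_\pi(x,\tau)$ be the expected regret of a policy $\pi$ on one user of type $x$. Our benchmark is
$$R^*:=\min_\pi\max_{x\in\mathcal X}\mathbb E[\mathsf{Reg}]_\pi(x,\tau).$$
The minimum is over all randomized policies, which may depend on the parameter set. By the minimax theorem, every parameter set has a distribution $p$ under which no policy has average regret below $R^*$. Under that $p$, every algorithm has $\mathbb E[\mathsf{Reg}]\ge MR^*$, even if it knows both the parameter set and $p$.

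We compare means on the scale $\varphi(y):=\arcsin\sqrt y$, which satisfies
$$|y-y'|\le|\varphi(y)-\varphi(y')|,\qquad \sqrt{yy'}+\sqrt{(1-y)(1-y')}=\cos\big(\varphi(y)-\varphi(y')\big).\tag{1}$$
Two Bernoulli laws at distance $t$ on this scale have Kullback–Leibler divergence at least $-2\ln\cos t\ge t^2$. By Chernoff's bound, the average $Y$ of $n$ rewards with mean $\theta$ therefore satisfies
$$\mathbb P\big(|\varphi(Y)-\varphi(\theta)|>t\big)\le2e^{-nt^2}.\tag{2}$$

Nearly equal types need not be counted separately. Let $N\le|\mathcal X|$ be the smallest number of *representative* types such that every type $x'$ has a representative $x$ with $\max_a|\varphi(\theta_{x'}(a))-\varphi(\theta_x(a))|\le1/\sqrt\tau$.

*A. Discussion of existing solutions*

For a known parameter set, Agrawal et al. [2] found the optimal asymptotic regret, and [1] gave the simpler UCB-KT algorithm. Foster et al. [3] bound the finite-time minimax regret from both sides through the decision-estimation coefficient. All of these algorithms take the parameter set as input.

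Methods that identify the types rely on further assumptions. Examples are separated types together with long visits [4], [6], and linearly independent reward vectors [5].

Another line of work bounds the regret uniformly over a class of parameter sets [7], [8], [9]. For $N\le K$, a bound that is uniform over all parameter sets cannot be below order $\min\{\tau,\sqrt{N\tau}\}$ per user. It is thus trivial when $\tau\le N$, although $R^*$ may be polylogarithmic.

The closest work is that of Kwon et al. [10]. Without separation, they learn a policy whose value is within a small additive error of the Bayes optimum. This is a stronger goal than ours. However, they use $\mathrm{poly}(K)+\mathrm{poly}(N,\tau)^{\min\{N,\tau\}}$ users and a planning oracle.

*B. Our approach*

We grow a decision tree that sorts users as they arrive. Such trees are used in practice to interview new users [13]. Our tree rests on three ideas.

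**Studying users who can still gain.** At each node we ask some users to try a random arm. Those for whom it is unexpectedly good form a biased sample of the users we still need to help. The bias is polynomial, and only its logarithm enters the regret per user.

**Asking about one arm at a time.** The best policy may combine weak evidence from many arms. We instead test a single arm at a random precision. A deviation $d$ is then detected with probability of order $d^2$, at polylogarithmic expected cost. This borrows the idea of precision sampling [14].

**Sharing the randomness.** Noise could scatter one type over superpolynomially many leaves. We draw each threshold once and use it for all users, as in replicable algorithms [15]. In expectation, each type then occupies at most two nodes per level.

## III. Detour: a single user with a known parameter set

The following lemma is the only place where the benchmark enters. It says that if $R^*$ is small, then some single arm is informative relative to its cost.

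*Lemma 1 (An informative arm exists):* Let $m:\mathcal A\to[0,1]$, $z\le1$ and $\gamma>0$ satisfy $c(a):=z-m(a)\ge\gamma$ for all $a$. Put $Z:=16R^*+2/\gamma$, and suppose that $Z/\gamma\le\tau$. Then for every distribution $\lambda$ on $\{x:\theta_x^*\ge z\}$ there is an arm $a$ with
$$\sum_x\lambda_x\,d_x(a)^2\ge\frac{c(a)}{36Z},\qquad\text{where } d_x(a):=\varphi(\theta_x(a))-\varphi(m(a)).$$

Appendix A contains the proof, which runs the optimal policy against the means $m$. These need not belong to any type. Such reference models are central in [3], and majority vectors play a similar role in query learning [12]. Choosing arms by comparing information with regret follows information-directed sampling [11].

What matters for us is that the left side involves one arm at a time. It can therefore be estimated from short visits.

## IV. An algorithm for clustered bandits

The algorithm, called **Probe-Tree**, takes two inputs besides $K$ and $\tau$:

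- an upper bound $\bar N$ on $N$, for which $M$ may be used if none is known;
- a lower bound $\Delta\in[0,1]$ on all positive gaps $\Delta_x(a)$, for which $0$ may always be used.

For a sufficiently large absolute constant $C_0$, set
$$L:=\lceil C_0\ln(\bar NK\tau)\rceil,\qquad \epsilon:=\frac{L^4}{\sqrt\tau},\qquad w_0:=\max\{\Delta,100\epsilon\},\qquad H:=\frac{L^2}{100},\qquad Q:=\frac H{\epsilon^2}.$$

*A. Probes*

To *measure* an arm at precision $\rho$ is to pull it $n(\rho):=\lceil4L^5/\rho^2\rceil$ times and take the average reward $Y$.

A *probe* is a triple $(a,m,\rho)$. If $\rho<\epsilon$, it pulls nothing and reports $0$. Otherwise it measures arm $a$ at precision $\rho$. It reports $+$ if $\varphi(Y)-\varphi(m)>\rho$, reports $-$ if $\varphi(Y)-\varphi(m)<-\rho$, and reports $0$ otherwise.

When a probe is created, $a$ and $m$ are chosen first. We then draw $\rho=2\sqrt U$, with $U$ uniform on $[0,1]$. This value is kept for all later users.

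*B. Growing the tree*

Every node has a label $(\ell,w,b)$. It expresses the belief that users at the node satisfy
$$\ell\le\theta_x(b)\le\theta_x^*\le\ell+w.\tag{3}$$
The root has label $(0,1,1)$. An edge is a *turn* if it changes $w$ or corresponds to a nonzero report.

A newly created node is *terminal* if $w<w_0$. It is also terminal if the path to it reaches one of three *caps*: at least $Q$ edges, at least $H$ turns, or more than $\tau/2$ pulls. Every other new node is *open*.

Each user starts at the root and moves down, performing the probes on the way. At a terminal node, the system pulls $b$ for the rest of the visit.

At an open node, the user supplies one *record*. The system draws arms $a,a'$ independently and uniformly, and measures both at precision $\epsilon$ with separate pulls. Call the averages $Y$ and $Y'$. The record is a *hit* if $Y'>\ell+0.7w$. The system then pulls $b$ for the rest of the visit.

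An open node is closed once it holds $K^2\tau^3$ records. For each arm $a$, consider the hits whose first arm is $a$. Let $m(a)$ be a median of their values $Y$, and let $V(a)$ be the average of $(\varphi(Y)-\varphi(m(a)))^2$ over them. Both are $0$ if there are no such hits. We apply the first of the following rules that fits.

1. **Drop.** If there are fewer than $K\tau^2/2$ hits, the node gets one child, with label $(\ell,0.8w,b)$. Users pass to it without pulling.
2. **Verify.** If some arm has $m(a)\ge\ell+0.4w$, the node gets the probe $(a,m(a),\rho)$. If $\epsilon\le\rho\le w/10$, the children for the reports $0$ and $+$ have label $(\ell+0.2w,\,0.8w,\,a)$.
3. **Explore.** Let $c(a):=\ell+0.6w-m(a)$, and let $a$ maximize $V(a)/c(a)$. If this ratio is at least $1000\epsilon^2/w$, the node gets the probe $(a,m(a),\rho)$.
4. **Stop.** The node becomes terminal.

A node with a probe has one child per report, or a single child if $\rho<\epsilon$. Children inherit the label unless a rule says otherwise.

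## V. THEORETICAL ANALYSIS

Our main result bounds the regret of Probe-Tree on every instance.

*Theorem 1 (Upper bound for Probe-Tree):* There is an absolute constant $C$ such that, for every parameter set, every distribution $p$, and all $M$, $K$ and $\tau$,
$$\mathbb E[\mathsf{Reg}]\le CM\Big(L^8R^*+\min\big\{L^4\sqrt\tau,\ L^8/\Delta\big\}\Big)+NK^2\tau^5 .$$
The algorithm uses $O(T)$ arithmetic operations, random draws and evaluations of elementary functions.

Appendix B contains the proof. With $\bar N=M$ and $\Delta=0$, the algorithm knows nothing about the population, and $L=O(\ln(KT))$. If a bound $\bar N$ is known, the cost per user does not depend on $M$. In view of the lower bound $MR^*$, the leading term is optimal up to logarithmic factors, in the worst case over $p$, for *each* parameter set with $R^*\ge\min\{\sqrt\tau,1/\Delta\}$.

We next compare Probe-Tree with exploring first and clustering afterwards. A *pilot scheme* pulls uniformly random arms for the first $M_0$ users. It then serves each later user by an arbitrary policy that depends only on the pilot data and on that user's own history. The scheme analyzed in [1] has this form, whichever clustering method it uses.

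*Theorem 2 (The value of online clustering):* For every large $k$ there is a family of instances with $2^{6k}$ equally likely types, $K=2^k+6k$, $\tau=\lfloor2^{k/2}\rfloor$, positive gaps at least $1/2$, and $R^*=O(k^2)$, with the following property. Every pilot scheme with $M_0\le2^{k^2/4}$ has expected regret at least $(M-M_0)\tau/4$ on some instance of the family.

On this family, Probe-Tree with $\bar N=2^{6k}$ and $\Delta=1/2$ loses only $\ln^{O(1)}K$ per user, apart from a one-time cost $K^{O(1)}$. A pilot scheme loses a constant per round unless it uses $K^{\Omega(\ln K)}$ pilot users. Appendix C contains the proof.

Finally, the additive term is needed for computational reasons.

*Theorem 3 (The additive term):* Fix $\eta>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no algorithm with running time polynomial in $|\mathcal X|$, $K$ and $T$ guarantees
$$\mathbb E[\mathsf{Reg}]\le M\ln^{O(1)}(|\mathcal X|KT)\,\big(R^*+\tau^{1/2-\eta}\big)+(|\mathcal X|K\tau)^{O(1)}$$
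on all instances, even if it is given the parameter set and $p$.

Appendix D contains the proof.

We have not optimized the exponents in Theorem 1, and its constants are too large for practical use. The theorem also leaves two questions unanswered. One is whether $R^*$ can be replaced by the Bayes regret for the actual $p$, which may be smaller. The other is whether the same guarantee is possible when the sequence of types is arbitrary.

APPENDIX

## A. Proof of Lemma 1

Suppose that no such arm exists, and let $\pi$ attain $R^*$. Let $\mathbb Q$ be the law of its run when the means are $m$, and let $\mathbb P_x$ be its law under type $x$.

Let $\sigma$ be the first time at which $\sum_{t\le\sigma}c(a_t)\ge Z$. Then $\sigma\le\tau$, and this sum is at most $Z+1\le2Z$. Put $I_x:=\sum_{t\le\sigma}d_x(a_t)^2$. On every run, $\sum_x\lambda_xI_x\le1/18$. Hence some type $x$ with $\theta^*_x\ge z$ has $\mathbb E_{\mathbb Q}I_x\le1/18$.

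Let $\xi_t$ be the square root of the likelihood ratio of $\mathbb P_x$ to $\mathbb Q$ after $t$ rounds. By (1), under $\mathbb Q$ the conditional mean of $\xi_t$ is $\xi_{t-1}\cos d_x(a_t)$. Let $\zeta$ be the minimum of $\sigma$ and the first time at which $\xi_t>2$. Then
$$1-\mathbb E_{\mathbb Q}\xi_\zeta=\mathbb E_{\mathbb Q}\sum_{t\le\zeta}\xi_{t-1}\big(1-\cos d_x(a_t)\big)\le\mathbb E_{\mathbb Q}I_x\le\tfrac1{18}.$$
Since $\mathbb E_{\mathbb Q}\xi_\zeta^2\le1$, we get $\mathbb E_{\mathbb Q}(1-\xi_\zeta)^2\le1/9$.

By Markov's inequality, the event $E:=\{|1-\xi_\zeta|\le1/2,\ I_x\le1\}$ has $\mathbb Q(E)\ge1-\frac49-\frac1{18}=\frac12$. On $E$ we have $\zeta=\sigma$ and $\xi_\sigma^2\ge1/4$. Thus $\mathbb P_x(E)\ge1/8$.

For every arm,
$$\Delta_x(a)\ge c(a)-|d_x(a)|\ge \frac{c(a)}2-\frac{d_x(a)^2}{2\gamma}.$$
On $E$ the regret is therefore at least $Z/2-1/(2\gamma)>8R^*$. So the expected regret of $\pi$ under $x$ exceeds $R^*$, a contradiction. ∎

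## B. Theorem 1 and its proof

Closing a node takes time linear in its number of records, and serving a user takes time $O(\tau)$. This gives the running time.

The regret bound is trivial if $N>M$. It is also trivial if $100\epsilon>1$, since then $\tau<10^4L^8$. So assume $N\le\bar N$ and $\epsilon\le1/100$, which gives $w_0\le1$. Take $C_0$ large enough that $L\ge1000$ and $e^{-L}\le(K\tau)^{-10}$.

Every path has at most $2Q$ edges and at most $H+1$ turns. For $\epsilon\le\rho\le2$ we have $n(\rho)\le5L^5/\rho^2\le5\tau/L^3$. Hence all prescribed pulls fit into a visit. Averaged over $\rho$, the number of pulls in a probe is at most
$$\int_\epsilon^2\frac{5L^5}{\rho^2}\cdot\frac\rho2\,d\rho\le L^6.\tag{4}$$

Call a measurement *accurate* if $|\varphi(Y)-\varphi(\theta_x(a))|\le\rho/(2L^2)$, where $x$ is the user's type. By (2), this fails with probability at most $2e^{-L}$.

For a probe $(a,m,\rho)$, write $d=|\varphi(\theta_x(a))-\varphi(m)|$. An accurate probe with $\epsilon\le\rho\le d/2$ gives a nonzero report. Since $\mathbb P(\rho\le t)=t^2/4$,
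$$\mathbb P(\epsilon\le\rho\le d/2)\ge\frac{d^2-4\epsilon^2}{16},\qquad \mathbb P(\text{report}\ne0)\ge\frac{d^2-4\epsilon^2}{32}.\tag{5}$$

**The complete tree.** We generate in advance the tree that the algorithm would eventually build. Starting at the root, give each open node $\nu$ all its records. Draw them independently from the law of a record supplied by a user conditioned to reach $\nu$. Close the node and continue with its children. A node reached with probability zero is made terminal.

Now let users, independent of this tree, arrive in sequence. When a user reaches a node that still has unread records, reveal the next one in place of the user's own record. Given the past, the two records have the same law. This process therefore reproduces the growth of the tree under the algorithm, and also the regret of all users who reach terminal nodes. It follows that
$$\mathbb E[\mathsf{Reg}]\le M\,r+\tau\,\mathbb E[\text{number of users who supply a record}],\tag{6}$$
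where $r$ is the expected regret of one independent user who walks down the complete tree.

We first bound the size of the relevant part of the tree. An edge below a probe with $\rho\ge\epsilon$ is *compatible* with a type $x$ if some value $Y$ with $|\varphi(Y)-\varphi(\theta_x(a))|\le\rho/L^2$ produces its report. All other edges are compatible with every type. A node is compatible with $x$ if all edges on the path to it are.

Since $1/\sqrt\tau\le\epsilon/(2L^2)$, a user whose probes are accurate visits only nodes compatible with the representative of the user's type.

*Lemma 2:* For each $x$, the expected number of nodes compatible with $x$ is at most $\tau$.

*Proof:* Put $B=L^2$ and $q=1-32/B$. Give weight $q^j$ to a node whose path has $j$ turns. Consider a compatible node with a probe, just before $\rho$ is drawn.

At most two of its children are compatible. Two can be compatible only if $d/(1+1/B)\le\rho\le d/(1-1/B)$, which has probability at most $2d^2/B$. If $\epsilon\le\rho\le d/2$, then only one child is compatible, and it is reached by a turn. By (5), the expected total weight of the compatible children, relative to the weight of the parent, is at most
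$$1+\frac{2d^2}B-\frac{32}B\cdot\frac{d^2-4\epsilon^2}{16}=1+\frac{8\epsilon^2}B .$$
For a node without a probe this ratio is at most $1$.

The expected compatible weight at any depth is thus at most $(1+8\epsilon^2/B)^{2Q}\le e^{0.16}$. Every node has weight at least $q^{H+1}\ge0.67$. So each depth has at most two compatible nodes in expectation, and $2(2Q+1)\le\tau$. ∎

Each node takes at most $K^2\tau^3$ records. A user has an inaccurate probe with probability at most $4Qe^{-L}\le1/\tau$. By Lemma 2, the last term of (6) is at most $NK^2\tau^5+M$. It remains to bound $r$.

**The statistics at a node.** Fix an open node $\nu$ with label $(\ell,w,b)$, and condition on its ancestors. We use the following notation:

- $P(\nu)$ is the probability that a user reaches $\nu$;
- $h_x$ is the probability that type $x$ produces a hit, which depends on $\nu$ only through $(\ell,w)$;
- $h(\nu)$ is the probability that a user at $\nu$ produces a hit;
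- $\lambda$ is the law of the type of a user at $\nu$, given a hit.

Put $d_x(a)=\varphi(\theta_x(a))-\varphi(m(a))$ and $v(a)=\sum_x\lambda_xd_x(a)^2$.

A node closed by Drop is *good* if $h(\nu)\le1/(K\tau)$. A node closed by another rule is *good* if $h(\nu)\ge1/(4K\tau)$ and, for every arm,
$$\lambda\{d_x(a)>\epsilon/2\}\le0.6,\qquad\lambda\{d_x(a)<-\epsilon/2\}\le0.6,\tag{7}$$
$$V(a)\ge v(a)/2-\epsilon^2,\qquad v(a)\ge V(a)/2-\epsilon^2.\tag{8}$$

*Lemma 3:* Given its ancestors, an open node becomes good with probability at least $1-4Ke^{-L}$.

*Proof:* By Chernoff's bound, the condition on $h(\nu)$ fails with probability at most $e^{-K\tau^2/12}$. Suppose that $h(\nu)\ge1/(4K\tau)$. Then every arm is the first arm of at least $\tau^2/8$ hits, except with probability $Ke^{-\tau^2/32}$.

Condition on the first arms and on which records are hits. The values $Y$ of the hits for arm $a$ are then independent. Each is distributed as a measurement of $a$ under a type drawn from $\lambda$.

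The Dvoretzky–Kiefer–Wolfowitz inequality [17] says that the empirical distribution function of $n$ independent samples is uniformly within $t$ of the true one, except with probability $2e^{-2nt^2}$. With $t=\epsilon^2/10$, this holds for all arms except with probability $2Ke^{-L^{16}/400}$. The three failure probabilities sum to at most $4Ke^{-L}$.

Outside these failures, a fresh value $Y$ exceeds $m(a)$ with probability at most $1/2+\epsilon^2/10$. A type with $d_x(a)>\epsilon/2$ gives $Y>m(a)$ whenever the measurement is accurate. This proves the first part of (7), and the second is symmetric.

The function $y\mapsto(\varphi(y)-\varphi(m(a)))^2$ has total variation at most $\pi^2/4$. So $V(a)$ is within $\epsilon^2/4$ of its mean at a fresh $Y$. By (2), we also have $\mathbb E(\varphi(Y)-\varphi(\theta_x(a)))^2\le\epsilon^2/4$. Both parts of (8) now follow from $(\alpha+\beta)^2\ge\alpha^2/2-\beta^2$. ∎

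*Lemma 4:* Let $\nu$ be a good node, and put $Z=16R^*+10/w$.

(a) Under Drop, a user at $\nu$ has $\theta_x^*>\ell+0.8w$ with probability at most $2/\tau$.

(b) Under Explore, the chosen arm has $V(a)\ge200\epsilon^2$ and $c(a)\le288\,Z\,V(a)$.

(c) Under Stop, $\tau w=O(L^8Z)$.

(d) If $\nu$ has a probe, then for every $\rho$, a type drawn from $\lambda$ gives each of the reports $+$ and $-$ with probability at most $e^{-1/3}$.

*Proof:* Recall that $w\ge100\epsilon$. A type with $\theta_x^*>\ell+0.8w$ produces a hit whenever $a'$ is its best arm and is measured accurately. So it has $h_x\ge1/(2K)$, which gives (a). By (7), each probability in (d) is at most $0.6+2e^{-L}\le e^{-1/3}$.

Under Explore or Stop, all arms have $c(a)>w/5$. The threshold in Explore then gives $V(a)\ge200\epsilon^2$.

Suppose first that $1/(288Z)\ge1000\epsilon^2/w$. Then $5Z/w\le\tau$, so Lemma 1 applies with $z=\ell+0.6w$ and $\gamma=w/5$. A type with $\theta_x^*<z$ has $h_x\le2e^{-L}$, so such types have $\lambda$-mass at most $8K\tau e^{-L}\le1/2$. Applying the lemma to $\lambda$ conditioned on $\theta^*_x\ge z$ gives an arm with $v(a)\ge c(a)/(72Z)$. By (8), this arm satisfies
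$$\frac{V(a)}{c(a)}\ge\frac1{144Z}-\frac{5\epsilon^2}w\ge\frac1{288Z}.$$
Hence the rule is Explore, and (b) holds.

Suppose instead that $1/(288Z)<1000\epsilon^2/w$. Then (b) follows from the threshold in Explore. Moreover, $\tau w<288000\,Z\epsilon^2\tau=288000\,L^8Z$, which proves (c). ∎

*Lemma 5:* $r=O\big(L^8(R^*+1/w_0)\big)$.

*Proof:* We draw the user's type $x$ and generate the tree along the user's path. At each node we reveal first the records, then $\rho$, and then the user's rewards.

*Progress.* Define the progress $X_j\in[0,1]$ of the $j$th edge as follows. If the edge is a turn, then $X_j=1$. Otherwise $X_j$ is the probability, given $\rho$, that a type drawn from the parent's $\lambda$ gives a nonzero report.

Let $i_j$ be the conditional mean of $X_j$ just after the parent's records are revealed. If the parent is good, then:

- under Drop, $i_j=1$;
- under Verify, $i_j\ge\mathbb P(\epsilon\le\rho\le w/10)\ge w^2/500$;
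- under Explore, $i_j\ge(v(a)-4\epsilon^2)/32\ge V(a)/128$, by (5), (8) and Lemma 4(b).

In all three cases $i_j\ge\epsilon^2$.

*A likely event.* Let $G$ be the event that the following six statements hold.

1. All the user's probes are accurate. This fails with probability at most $1/\tau$.
2. All closed nodes on the path are good. By Lemma 3, this fails with probability at most $1/\tau$.
3. All nodes on the path have $P(\nu)\ge1/(N\tau^2)$. By Lemma 2, the expected number of nodes compatible with some representative is at most $N\tau$. So this fails while statement 1 holds with probability at most $1/\tau$.
4. The user has $\theta_x^*\le\ell+0.8w$ at every good Drop node on the path. A path has at most $L$ Drop nodes, so by Lemma 4(a) this fails with probability at most $2L/\tau$.
5. We have $\sum_ji_j\le2\sum_jX_j+2L$. Since $\exp\sum_j(i_j/2-X_j)$ is a supermartingale, this fails with probability at most $e^{-L}$.
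6. The probes use at most $\tau/2$ pulls. Each uses at most $\beta:=5\tau/L^3$ pulls, and by (4) their conditional means sum to at most $2QL^6=\tau/50$. Since $e^u\le1+2u$ on $[0,1]$, this fails with probability at most $\exp((\tau/25-\tau/2)/\beta)\le e^{-L}$.

Thus $\mathbb P(G^c)=O(L/\tau)$.

On $G$, relation (3) holds along the whole path. A Drop preserves it by statement 4. When Verify changes the label, accuracy and (1) give $\theta_x(a)\ge m(a)-2\rho\ge\ell+0.2w$.

*The caps are not reached on $G$.* Divide the path into *stages*, which are maximal runs of nodes with the same $w$. Since $w_0\ge1/\sqrt\tau$, there are at most $3\ln\tau+2$ stages.

Consider the potential $W(\nu)=P(\nu)h(\nu)\le1$. Within a stage the numbers $h_x$ do not change. So each edge within a stage multiplies $W$ by the probability of its report under the parent's $\lambda$. By Lemma 4(d) and the definition of $X_j$, this factor is at most $e^{-X_j/3}$.

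Every node of a stage, except possibly the last, has a probe. On $G$ such a node has $W\ge1/(4NK\tau^3)$. The edges leaving the nodes of one stage therefore have total progress at most $3\ln(4NK\tau^3)+2$. For $C_0$ large enough,
$$\sum_jX_j\le(3\ln\tau+2)\big(3\ln(4NK\tau^3)+2\big)\le\frac H4,\qquad \sum_ji_j\le\frac H2+2L<H.\tag{9}$$
The path thus has fewer than $H$ turns. Since $i_j\ge\epsilon^2$, it has fewer than $Q$ edges. Statement 6 excludes the third cap.

*Regret at the terminal node.* On $G$, this regret is at most $\tau w$ by (3). If the node was closed by Stop, Lemma 4(c) gives the required bound. Otherwise $w<w_0$. If $w_0=\Delta$, then $b$ is optimal and the regret is zero. If $w_0=100\epsilon$, the regret is at most $100\epsilon\tau=10^4L^8/w_0$. The event $G^c$ contributes $O(L)$.

*Regret in the probes.* Let the index $j$ now range over the probes on the path. Let $a_j$ be the arm of probe $j$, and put $d_j=|d_x(a_j)|$. Each $\rho$ is drawn after its arm is chosen. By (4), the expected regret in probes is at most $L^6\,\mathbb E\sum_j\Delta_x(a_j)$.

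On $G$, relations (1) and (3) give
$$\Delta_x(a_j)\le\ell+w-m(a_j)+d_j\le\big(\ell+2w-m(a_j)\big)+d_j^2/w_0 .$$
Under Verify, the term in parentheses is at most $1.6w\le800\,i_j/w_0$. Under Explore, it equals $c(a_j)+1.4w\le8c(a_j)$, which is $O(Zi_j)$ by Lemma 4(b). By (9), these terms sum to $O(H(R^*+1/w_0))$.

Every path has at most $H+1$ turns and $2Q$ edges. So (5) gives
$$\mathbb E\sum_jd_j^2\le32(H+1)+8\epsilon^2Q=O(H).$$
Finally, $G^c$ contributes at most $L^6\cdot2Q\cdot\mathbb P(G^c)=O(L)$. The total is $O(L^6H(R^*+1/w_0))$, as required. ∎

Since $L^8/w_0\le\min\{L^4\sqrt\tau,L^8/\Delta\}$, substituting Lemma 5 into (6) proves Theorem 1. ∎

## C. Proof of Theorem 2

Choose a $k\times6k$ matrix $A$ over $\mathbb F_2$ such that every nontrivial combination of its rows has at least $k$ nonzero entries. By Hoeffding's inequality, a random matrix fails with probability at most $2^ke^{-4k/3}<1$.

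The family is indexed by $s\in\mathbb F_2^k$. The types are the vectors $y\in\mathbb F_2^{6k}$. There are $6k$ *code arms*, and the $i$th has mean $y_i/2$. There is also an arm for each $j\in\mathbb F_2^k$, with mean $1$ if $j=Ay+s$ and mean $0$ otherwise.

A policy that knows $s$ can pull each code arm $\lceil\log_2(6k\tau)\rceil$ times. This recovers $y$, and hence the best arm, with probability at least $1-1/\tau$. So $R^*=O(k^2)$.

Now draw $s$ uniformly. A pilot user pulls at least $k$ distinct code arms with probability at most $2^{6k}(\tau/K)^k\le2^{6k-k^2/2}$. With probability $1-o(1)$, no pilot user does so. Condition on any such choice of the pilot arms.

For any set $S$ of fewer than $k$ coordinates, the choice of $A$ makes $(y_S,Ay+s)$ uniform, whatever the value of $s$. The pilot data are therefore independent of $s$. Hence the best arm of a later user is uniform, and independent of both $y$ and the pilot data.

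Until that arm is pulled, the user's rewards do not depend on which arm it is. It is thus pulled with probability at most $\tau/2^k=o(1)$. Every other pull loses at least $1/2$. So each later user has expected regret at least $(1-o(1))\tau/2\ge\tau/4$, and some value of $s$ gives the claimed total. ∎

## D. Proof of Theorem 3

Consider monotone formulas of size $n$ that are an AND of *clauses*, where each clause is an OR of its own *terms* and each term is an AND of variables. Put $\Gamma=2^{\sqrt{\ln n}}$. By a theorem of Dinur and Safra [16], it is NP-hard, given such a formula and an integer $k$, to distinguish two cases:

- some satisfying assignment has at most $k$ true variables;
- every satisfying assignment has more than $\Gamma k$ true variables.

We may assume that $n$ is large and $\Gamma k\le n$. Set
$$J=n^{\lceil10/\eta\rceil},\qquad J'=4n^9J^2,\qquad\tau=(4n^{10}J)^2,\qquad\kappa=\frac1{\sqrt\tau},\qquad\gamma=\frac1{n^4J}.$$
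Then $\tau^{1/2-\eta}\le J$ and $nJ'\kappa=J$.

There is a null type $0$. There are types $(v,j)$ for each variable $v$ and $j\le J$, and types $(c,i)$ for each clause $c$ and $i\le J'$. The distribution $p$ gives mass $1/3$ to each of these three classes, uniformly within the class. The arms are as follows.

- The *safe arm* has mean $1/2$ under clause types, and $1/2+\kappa$ otherwise.
- The *variable arm* $(v,j)$ has mean $0$ under type $(v,j)$, and $1/4$ otherwise.
- For each term $S$ of a clause $c$ and each $i\le J'$, the *term arm* $(S,i)$ has mean $0$ under type $(c,i)$. It has mean $1/2-\gamma$ under types $(v,j)$ with $v\in S$, and $1/2$ otherwise.
- The *clause arm* $(c,i)$ has mean $1/2+\kappa$ under type $(c,i)$, and $0$ otherwise.

Every type has $\theta^*_x=1/2+\kappa$.

*A small assignment exists.* Fix one, and choose a satisfied term $S_c$ in each clause. To *check* an arm, pull it $q=\lceil10\ln\tau\rceil$ times. The check fails if all rewards are zero.

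First check all variable arms of the true variables. At the first failure, switch permanently to the safe arm. Next check all arms $(S_c,i)$. At the first failure, switch permanently to the clause arm $(c,i)$. If no check fails, use the safe arm.

With probability at least $1-1/\tau$, no check of an arm with positive mean fails. The policy then switches to an optimal arm, and it never pulls a term arm of mean $1/2-\gamma$. Therefore
$$R^*\le q(kJ+nJ'\kappa+1)+1\le4qkJ.$$

*No small assignment exists.* We show that every policy has average regret at least $\Gamma kJ/48$ under $p$. Call the variable and clause arms *costly*, since each loses at least $1/4$ under type $0$. If, under type $0$, at least $\Gamma kJ/2$ distinct costly arms are pulled with probability at least $1/2$, the claim follows. Assume otherwise.

For each type $x\ne0$, define an event $E_x$.

- For $x=(v,j)$: the arms of terms containing $v$ are pulled $J'/(4n)$ times before any pull of the variable arm $(v,j)$.
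- For $x=(c,i)$: neither the clause arm $(c,i)$ nor any arm $(S,i)$, with $S$ a term of $c$, is ever pulled.

On $E_x$, type $x$ suffers regret at least $n^4J$.

Consider a run that pulls fewer than $\Gamma kJ/2$ distinct costly arms. Set a variable to true if at least half of its arms were pulled. Fewer than $\Gamma k$ variables are true, so some clause $c$ is unsatisfied.

If the arms of some term of $c$ received $J'/(4n)$ pulls, then $E_{(v,j)}$ holds for a false variable $v$ of that term and at least half the indices $j$. Otherwise the term arms of $c$ received fewer than $J'/4$ pulls in total. Fewer than $J'/4$ clause arms were pulled, so $E_{(c,i)}$ holds for at least half the indices $i$. In both cases the types $x$ for which $E_x$ holds have mass at least $1/(6n)$. Hence
$$\sum_{x\neq0}p_x\mathbb P_0(E_x)\ge\frac1{12n}.$$

Let $\Lambda$ be the likelihood ratio of type $0$ to type $x$ at the time $E_x$ is decided. On $E_x$, the pulls up to that time have different means under the two types in only a limited way. Either at most $J'/(4n)=\gamma^{-2}$ of them differ by $\gamma$, or at most $\tau=\kappa^{-2}$ of them differ by $\kappa$. Such a pull, with difference $u$, multiplies the conditional $\mathbb P_0$-mean of the ratio by at most $1+5u^2$. Thus $\mathbb E_0[\Lambda\mathbf 1_{E_x}]\le e^5$.

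The Cauchy–Schwarz inequality now gives $\mathbb P_x(E_x)\ge e^{-5}\,\mathbb P_0(E_x)^2$. By Jensen's inequality, the average regret is at least $n^4J/(144e^5n^2)\ge\Gamma kJ/48$.

*The reduction.* Run the supposed algorithm with $M$ equal to its additive polynomial term. In the first case its expected regret is at most $MkJ\ln^{O(1)}n$. In the second it is at least $M\Gamma kJ/48$, because the users are independent. All sizes are polynomial in $n$, and $\Gamma$ grows faster than every power of $\ln n$. Polynomially many simulations therefore distinguish the two cases with high probability. ∎
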